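\documentclass[11pt,letterpaper]{article}
\usepackage{amsfonts,amsthm,amsmath,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\fix}{fix}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Sym}{\mathbb{S}}

\title{Almost constant time per permutation for the p-values of distance correlation, kernel tests and other quadratic permutation tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distance correlation, the Mantel test and the usual kernel tests compare two $n\times n$ matrices under a random permutation. Estimating their p-value $p$ from $N$ sampled permutations takes time $O(n^2N)$ and gives variance at most $p/N$.

We show that this product can be replaced by a sum. For every fixed $\eta>0$, an unbiased estimate with variance at most $p/N$ can be computed in $O(n^\eta(n^{5/2}+N))$ exact arithmetic operations, for arbitrary real matrices and every $n$. This bound uses fast matrix multiplication. For tests that compare a fixed number of groups, each containing at least a fixed fraction of the observations, the fast Fourier transform alone gives $O(n^\eta(n^2+N))$. Up to the factor $n^\eta$, that is the cost of reading the data and writing down $N$ numbers. The algorithms sample affine maps and quadratic polynomials over finite fields. Their analysis rests on the representation theory of the symmetric group and on an extrapolation in the sample size.
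\end{abstract}

\section{Introduction}

The time needed to compute a permutation p-value by sampling is normally the cost of the statistic multiplied by the number of permutations. Both factors are large for tests built on distances or kernels. The statistic has $n^2$ terms, and resolving a p-value $p$ takes at least about $1/p$ permutations.

Two ways around this cost are common. One is to approximate the null distribution analytically, see for example \cite{Edelmann}. The error is then not under the user's control. The other is to use only a subgroup of the permutations \cite{ChungFraser,KoningHemerik}. In particular, Domingo-Enrich, Dwivedi and Mackey \cite{Cheap} permute bins of observations and obtain valid and powerful tests at almost no extra cost. These are different tests, and they come with no guarantee of approximating the original p-value.

Droz \cite{Droz} found a third way for Pearson's correlation. One fast Fourier transform (FFT) evaluates the statistic on all cyclic shifts of a shuffled sample, and he proved that these $n$ dependent values are worth $\Omega(n)$ independent ones. He proposed to try this on distance correlation and left the analysis open. For that statistic, cyclic shifts cost $O(n\log n)$ operations per permutation. We know of no published sampler for the full permutation distribution that spends $o(n)$ operations per permutation on arbitrary matrices.

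The present article lowers this cost to $O(n^\eta)$ for any fixed $\eta>0$. This holds for $N\geq n^{5/2}$ in general. For tests on a fixed number of groups of comparable sizes, it holds as soon as $N$ reaches the size of the input.

We keep Droz's plan of evaluating a structured batch of permutations and bounding its variance with characters. Three things have to be added. We need batches much larger than a cycle on which the statistic can still be evaluated quickly. We need variance bounds for them, including one batch which is not a union of randomly conjugated cosets. Finally, these batches exist only for special values of $n$, so we need a way to change the sample size without changing the p-value. Doubly transitive groups have long been used to randomize experiments \cite{GrundyHealy}, and the link between noncommutative convolutions and matrix products is familiar from \cite{CohnUmans}.

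Section \ref{s:main} states the results and the algorithm. Section \ref{s:levels} collects facts about representations. Sections \ref{s:cov} and \ref{s:eval} treat general statistics, Section \ref{s:groups} treats comparisons of groups, and Section \ref{s:size} removes the restrictions on $n$. Sections \ref{s:app} and \ref{s:cons} give applications and conservative p-values.

\subsection{Quadratic permutation tests}

For real $n\times n$ matrices $A,B,C$, a \emph{quadratic statistic} is a function on the symmetric group $\Sym_n$ of the form
\[
T(\sigma)=\sum_{i,j}A_{ij}B_{\sigma(i)\sigma(j)}+\sum_i C_{i\sigma(i)} .
\]
We call $i$ a \emph{position} and $\sigma(i)$ an \emph{observation}. Given $t\in\mathbb R$, we want $p=\Prob(T(\sigma)\geq t)$ for uniform $\sigma$. The p-value of the test is the case $t=T(\mathrm{id})$.

We call $T$ a \emph{$K$-sample statistic} if $C=0$, the positions are divided into $K$ groups of sizes $n_1,\dots,n_K$, and $A_{ij}$ depends only on the groups of $i$ and $j$. The input is then the group sizes, the $K^2$ values of $A$ and the list of nonzero entries of $B$.

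Running times count exact arithmetic operations on complex numbers, comparisons of real numbers, index operations and draws of uniform integers. Roots of unity are available, so an FFT on an abelian group of order $m$ costs $O(m\log m)$. Implied constants may depend on the parameters declared fixed. The notation $\tilde O$ also hides powers of $\log n$, and $(x)_j=x(x-1)\cdots(x-j+1)$. We assume throughout that $n$ is large, since plain sampling handles bounded $n$.

We use two recent bounds, valid for every fixed $\eta>0$. Two $m\times m$ matrices can be multiplied in time $O(m^{9/4+\eta})$ \cite{OpenAI}. An $m\times\sqrt m$ matrix and a $\sqrt m\times m$ matrix can be multiplied in time $O(m^{2+\eta})$ \cite{Uznanski,ABZ}.

\section{Main result}
\label{s:main}

An \emph{$N$-sample estimate} of $p$ is a random variable with mean $p$ and variance at most $p/N$. For $N=4/\epsilon^2$, its error exceeds $\epsilon\sqrt p$ with probability at most $1/4$. The median of $O(\log\delta^{-1})$ copies lowers this probability to $\delta$.

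\begin{theorem}
\label{th:general}
Fix $\eta>0$. For every quadratic statistic, every $t$ and every $N\geq1$, an $N$-sample estimate of $p$ can be computed in time
\[
O\big(n^\eta(n^{5/2}+N)\big),\qquad\text{and also in time}\qquad O\big(n^\eta(n^2+n^{7/4}N^{1/4}+n^{1/4}N)\big).
\]
If $A=0$, time $\tilde O(n^2+N)$ suffices.
\end{theorem}

\begin{theorem}
\label{th:groups}
Fix $\eta>0$, $K$ and $c>0$. Let $T$ be a $K$-sample statistic whose groups all have size at least $cn$, and let $s\leq n^2$ be the number of nonzero entries of $B$. For every $t$ and every $N\geq 1$, an $N$-sample estimate of $p$ can be computed in time
\[
O\big(n^\eta(n+s+N)\big),
\]
without fast matrix multiplication.
\end{theorem}

For $f:\Sym_n\to\mathbb R$ and a set $S$ of positions, let $E_Sf(\sigma)$ be the average of $f$ over the permutations that agree with $\sigma$ on $S$. When $f$ is the indicator of $T\geq t$, the number $p_S=E_Sf(\sigma)$ is the p-value of a problem on $n-|S|$ points. The next theorem recovers $p$ from a few such problems whose sizes suit us. It is proved in Section \ref{s:size}.

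\begin{theorem}
\label{th:size}
Fix positive integers $e,K$ and $c>0$. Let the positions be divided into $K$ groups of sizes at least $cn$. In time $\tilde O(n)$ one can draw a list of $\tilde O(1)$ random sets $S$, with nonrandom real weights $c_S$, such that:
\begin{enumerate}
\item $\sum c_S=1$ and $\sum|c_S|=O(1)$.
\item Each $S$ has size $o(n)$. There is an odd prime $q$, depending on $S$, such that $n-|S|=q^e$ and the number of positions outside $S$ in each group is a multiple of $q^{e-1}$.
\item For every $f:\Sym_n\to\mathbb R$ and an independent uniform $\sigma$,
\[
\E\Big(\sum_S c_S\,E_Sf(\sigma)-\E f\Big)^2=O(n^{-3}\Var f).
\]
\end{enumerate}
\end{theorem}

Given $S$ and $\sigma$, a \emph{batch worth $N_0$} is a random variable with mean $p_S$ and variance $O(p_S/N_0)$. Theorems \ref{th:affine} and \ref{th:quadratic} below construct such batches.

\begin{algorithm}
\caption{Estimation of the p-value from batches worth $N_0\leq n^3$}
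\label{alg}
\begin{algorithmic}
\Require A statistic $T$, a threshold $t$ and a number $N$
\Ensure An $N$-sample estimate of $\Prob(T(\sigma)\geq t)$
\For{$i=1,\dots,\lceil C_0N/N_0\rceil$, where $C_0$ is a large constant}
\State Draw a uniform $\sigma$ and the sets $S$ of Theorem \ref{th:size}.
\State For each $S$, compute an independent batch $Y_S$ worth $N_0$.
\State Set $X_i=\sum_S c_SY_S$.
\EndFor
\State \Return the mean of the $X_i$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorems \ref{th:general} and \ref{th:groups}]
Since $\E p_S=p$ and $\sum c_S=1$, we have $\E X_i=p$. Conditioning on $\sigma$ and the sets gives
\[
\Var X_i=O(p/n^3)+\sum_S c_S^2\,O(p/N_0)=O(p/N_0).
\]
Hence Algorithm \ref{alg} is correct for a suitable $C_0$. It computes $\tilde O(1+N/N_0)$ batches. Logarithmic factors are absorbed by starting from a smaller $\eta$.

For Theorem \ref{th:general} take $K=1$. With $e=2$, Theorem \ref{th:affine}(1) gives the first bound. With $e=1$, use Theorem \ref{th:affine}(2), where $\kappa$ is the least even integer above $N/n$, or $q-1$ if that is smaller. This gives the second bound. Theorem \ref{th:affine}(3) gives the case $A=0$.

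For Theorem \ref{th:groups} take $e\geq\max(6,13/\eta)$ and $N_0=\min(N,n^{2-10/e})$. By Theorem \ref{th:quadratic} and $s\leq n^2$, the total time is
\[
\tilde O\big((N/N_0)\,n^{2/e}(n+s+N_0)\big)=\tilde O\big(n^{2/e}(n+s)+n^{12/e}N\big).\qedhere
\]
\end{proof}

\section{Levels and dimensions of representations}
\label{s:levels}

For a partition $\lambda$ of $n$, let $\rho_\lambda$ be the corresponding orthogonal irreducible representation, $\chi_\lambda$ its character and $d_\lambda$ its dimension. The \emph{level} of $\lambda$ is $n-\lambda_1$. A function on $\Sym_n$ is the orthogonal sum of its isotypic components $f_\lambda$. We write $f_{\leq k}$ and $f_{>k}$ for the sums over the levels at most $k$ and above $k$. Norms of functions are $L^2$ norms for the uniform probability measure. We use four known facts, the first two of which follow from the material in \cite{Sagan}.

\begin{enumerate}
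\item[(F1)] If the law of a random permutation $\pi$ is invariant under conjugation, the operator $f\mapsto\E f(\cdot\,\pi)$ multiplies $f_\lambda$ by $\E\chi_\lambda(\pi)/d_\lambda$.
\item[(F2)] The dimension of the subspace of $\rho_\lambda$ fixed by $\Sym_{n-r}$ is the number of standard tableaux of shape $\lambda$ with $1,\dots,n-r$ in the first row. In particular, a representation of level at most $j$ occurs in the permutation representation $M_j$ on ordered $j$-tuples of distinct points.
\item[(F3)] For fixed $j$, if all rows and columns of $\lambda$ have length at most $n-j$, then $d_\lambda=\Omega(n^j)$ \cite{EFP}.
\item[(F4)] If $\pi$ has at most $\sqrt n$ fixed points, then $|\chi_\lambda(\pi)|\leq d_\lambda^{3/4+o(1)}$, uniformly in $\lambda$ and $\pi$ \cite[Theorem 1.3]{LarsenShalev}.
\end{enumerate}

\begin{lemma}
\label{lem:levels}
Fix $k,K$ and $c>0$, and let $f:\Sym_n\to\mathbb R$.
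\begin{enumerate}
\item The function $f_{\leq k}$ is a sum of functions that each depend on the values of $\sigma$ at only $k$ positions. For a uniform $k$-set $I$, we have $\|f_{\leq k}\|^2\leq n^k\E\|E_If\|^2$.
\item Divide the positions into $K$ groups of sizes at least $cn$. Let $S$ be a random set of size at most $r$, where $r\geq1$, whose law is invariant under permutations within the groups. Then $\E\|E_Sf_{>k}\|^2=O((r/n)^{k+1})\|f_{>k}\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each $E_S$ is an orthogonal projection. By (F1), its average over all $r$-sets multiplies $f_\lambda$ by a scalar $a_{\lambda,r}$, which is the number in (F2) divided by $d_\lambda$. If $\lambda$ has level at most $k$, then $a_{\lambda,k}\geq1/d_\lambda\geq n^{-k}$. This gives the inequality in (1), and it shows that $f_\lambda$ is a multiple of $\sum_{|I|=k}E_If_\lambda$.

Let $r\leq n/2$, let $\lambda$ have level $j$, and let $\mu$ be $\lambda$ without its first row. If $j>r$, then $a_{\lambda,r}=0$. Otherwise the number in (F2) is at most $\binom rj d_\mu$. Counting the tableaux whose first row starts with $1,\dots,j$ gives $d_\lambda\geq\binom{n-j}{j}d_\mu$. Thus $a_{\lambda,r}\leq(2r/n)^j$, which proves (2) for a uniform $r$-set.

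In general we may assume $4K\leq r\leq cn/8$. Let $S'$ be a uniform set of size $\lceil2r/c\rceil$. By Chebyshev's inequality, with probability at least $1-2K/r\geq1/2$ it has at least $r$ points in every group. Conditionally on this event, it can be coupled with $S$ so that $S\subseteq S'$. Since $\|E_Sg\|$ increases with $S$, we get $\E\|E_Sf_{>k}\|^2\leq2\E\|E_{S'}f_{>k}\|^2$.
\end{proof}

\section{The covariance bound for affine maps}
\label{s:cov}

Let $q$ be an odd prime and $\zeta$ a generator of $\F_q^*$. We use two families of permutations of $m$ points.
\begin{itemize}
\item The \emph{line family} has $m=q$. For an even $\kappa\leq q-1$, it consists of the $m\kappa$ maps $x\mapsto\zeta^lx+b$ of $\F_q$ with $0\leq l<\kappa$.
\item The \emph{plane family} has $m=q^2$. It consists of the $\Theta(m^{5/2})$ maps $x\mapsto Hx+b$ of $\F_q^2$ with $\det H\in\{1,\zeta\}$.
\end{itemize}

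\begin{theorem}
\label{th:cov}
Let $F$ be one of these families, and let $\sigma_1,\sigma_2$ be independent and uniform in $\Sym_m$. For every $f:\Sym_m\to\mathbb R$, the average of $f(\sigma_1g\sigma_2)$ over $g\in F$ has mean $\E f$ and variance $O(\Var f/|F|)$.
\end{theorem}

\subsection{Idea of the proof}

Each representation contributes separately to the variance. The smallest ones cancel exactly, by parity or by transitivity. Those of moderate dimension are controlled by the number of points on which two maps agree. On all the others, the characters are negligible compared with the dimension.

\begin{proof}
Let $G$ be the group of translations for the line family, and the group of affine maps of determinant $1$ for the plane family. Put $u=2$ in the first case and $u=3$ in the second. Then $G$ is $(u-1)$-transitive and $F$ is a union of cosets of $G$. The group $G$ consists of even permutations, because it is generated by elements of odd order. Multiplying one coordinate by $\zeta$ is an odd permutation, so exactly half of $F$ is even.

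Two distinct elements of $F$ agree on at most $\sqrt m$ points. Moreover, for each $g\in F$,
\begin{equation}
\label{eq:fix}
\sum_{h\in F}\big(\fix(g^{-1}h)\big)_u=O(m^u).
\end{equation}
On the line only $h=g$ contributes. In the plane, any other $h$ that contributes agrees with $g$ exactly on a line. There are $q^2+q$ lines and at most $2q$ such maps for each, so together they contribute $O(q^3\cdot q^3)$.

The claim on the mean is clear. Put $\sigma=\sigma_1g\sigma_2$, so that $\sigma_1h\sigma_2=\sigma\,\sigma_2^{-1}g^{-1}h\sigma_2$. By (F1), the variance is $\sum_{\lambda\neq(m)}v_\lambda\|f_\lambda\|^2$, where
\[
v_\lambda=\frac1{|F|^2d_\lambda}\sum_{g,h\in F}\chi_\lambda(g^{-1}h)=\frac1{|F|^2d_\lambda}\Big\|\sum_{g\in F}\rho_\lambda(g)\Big\|_{\mathrm{HS}}^2
\]
and HS denotes the Hilbert--Schmidt norm. Let $m-j$ be the length of the longest row or column of $\lambda$. Then $\rho_\lambda$ occurs in $M_j$ or in $M_j\otimes\mathrm{sgn}$.

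If $j=0$, then $\rho_\lambda$ is the sign representation and $v_\lambda=0$. If $1\leq j<u$, the only vectors of $M_j$ fixed by $G$ are the constants. Since $G$ is even, $\rho_\lambda$ has no nonzero fixed vector. It therefore sums to zero on each coset, and $v_\lambda=0$.

If $u\leq j<15$, the squared norm is at most the corresponding squared norm in $M_j$ or $M_j\otimes\mathrm{sgn}$. This is at most $\sum_{g,h}(\fix(g^{-1}h))_j$, which is $O(|F|m^j)$ by (\ref{eq:fix}). Now (F3) gives $v_\lambda=O(1/|F|)$.

If $j\geq15$, then (F3) and (F4) give $v_\lambda\leq1/|F|+d_\lambda^{-1/5}=1/|F|+O(m^{-3})=O(1/|F|)$.
\end{proof}

\section{Evaluating the statistic on affine maps}
\label{s:eval}

\begin{theorem}
\label{th:affine}
Fix $\eta>0$. Let $T$ be a quadratic statistic, let $m=n-|S|\geq n/2$, and let $q$ be an odd prime.
\begin{enumerate}
\item If $m=q^2$, a batch worth $n^{5/2}$ can be computed in time $O(n^{5/2+\eta})$.
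\item If $m=q$ and $\kappa\leq q-1$ is even and positive, a batch worth $n\kappa$ can be computed in time $O(n^{2+\eta}\kappa^{1/4})$.
\item If $m=q$ and $A=0$, a batch worth $n^2$ can be computed in time $O(n^2\log n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Identify the positions outside $S$, and the observations outside $\sigma(S)$, with the plane or the line by two independent uniform bijections. By Theorem \ref{th:cov}, it suffices to evaluate $T$ on the whole family and return the fraction of values that are at least $t$. As a function of the free part $g$ of the permutation,
\[
T=\text{constant}+\sum_{x,y}A_{xy}B_{g(x)g(y)}+\sum_xC_{xg(x)}+\sum_xU_x\cdot V_{g(x)},
\]
where $U_x=(A_{xi},A_{ix})_{i\in S}$ and $V_y=(B_{y\sigma(i)},B_{\sigma(i)y})_{i\in S}$.

Let $\psi(x)=\exp(2\pi\mathrm ix/q)$ and $\hat A(\xi,\xi')=\sum_{x,y}A_{xy}\psi(\xi\cdot x+\xi'\cdot y)$. Define $\hat B$ and $\hat C$ in the same way. For $g(x)=Hx+b$, Fourier inversion gives
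\begin{align*}
\sum_xC_{xg(x)}&=\frac1m\sum_z\psi(z\cdot b)\,\overline{\hat C(-H^Tz,z)},\\
\sum_{x,y}A_{xy}B_{g(x)g(y)}&=\frac1{m^2}\sum_z\psi(z\cdot b)\,\Gamma(H^T,z),\qquad
\Gamma(H,z)=\sum_\xi\hat A(H\xi,Hz-H\xi)\,\overline{\hat B(\xi,z-\xi)}.
\end{align*}
Once the coefficients are known, one FFT for each $H$ gives the values for all $b$. With $\kappa=q-1$, this proves (3). Each $\Gamma(H,0)$ can be computed directly in time $O(m)$. It remains to treat $z\neq0$.

\emph{The plane.} One square matrix product absorbs the terms $U_x\cdot V_y$ into $C$. The maps of determinant $\zeta$ reduce to those of determinant $1$ by relabelling the positions. For each $z\neq0$, choose $H_z\in SL_2(\F_q)$ with first column $z$, and put
\[
X_z(y)=\hat A(H_zy,z-H_zy),\qquad Y_z(y)=\hat B(H_zy,z-H_zy).
\]
Let $H\in SL_2(\F_q)$ and $z'=Hz$. Then $H_{z'}^{-1}HH_z$ fixes the first basis vector, so it is a shear $(y_1,y_2)\mapsto(y_1+ay_2,y_2)$. Write $\tilde X_z(\theta,y_2)=\sum_{y_1}X_z(y_1,y_2)\psi(\theta y_1)$, and likewise $\tilde Y_z$. Substituting $\xi=H_zy$ and applying Parseval's identity gives
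\[
\Gamma(H,z)=\sum_yX_{z'}(y_1+ay_2,y_2)\overline{Y_z(y)}
=\frac1q\sum_{w\in\F_q}\psi(-aw)\sum_{\theta y_2=w}\tilde X_{z'}(\theta,y_2)\overline{\tilde Y_z(\theta,y_2)}.
\]
The inner sum has fewer than $2q$ terms. For a given $w$, its values for all pairs $(z',z)$ thus form one matrix product with outer dimensions below $m$ and inner dimension below $2\sqrt m$. The $q$ products cost $O(m^{5/2+\eta})$. An FFT in $w$ for each pair $(z',z)$ then gives all the $\Gamma(H,z)$, in total time $O(m^{5/2}\log m)$. This proves (1).

\emph{The line.} Here $H$ is a scalar. Put $X_{zy}=\hat A(zy,z-zy)$ and $Y_{zy}=\hat B(zy,z-zy)$, so that $\Gamma(H,z)=(XY^*)_{Hz,z}$. With $\hat U(z)=\sum_xU_x\psi(zx)$ and $\hat V$ defined likewise,
\[
\sum_xU_x\cdot V_{g(x)}=\frac1m\sum_z\psi(zb)\,\hat U(Hz)\cdot\overline{\hat V(z)}.
\]
The term $z=0$ is computed directly. We account for the others by appending $m\hat U(z)$ and $\hat V(z)$ to row $z$ of $X$ and of $Y$, respectively. Order the rows by the exponent of $z$ as a power of $\zeta$. The required entries of $XY^*$ then form a cyclic band of width $\kappa$. The band is covered by $O(m/\kappa)$ square blocks of side $\kappa$, and each block is a sum of $O(m/\kappa)$ products of $\kappa\times\kappa$ matrices. This costs $O(m^2\kappa^{1/4+\eta})$ and proves (2).
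\end{proof}

With schoolbook multiplication the plane family costs $O(n^3)$. The resulting total time $\tilde O(n^3+\sqrt n\,N)$ does not rely on \cite{OpenAI,Uznanski,ABZ}.

\section{Quadratic polynomials and $K$-sample tests}
\label{s:groups}

A $K$-sample statistic depends only on the \emph{labelling} that gives each observation the group of its position. We will generate labellings from polynomials. Polynomials form a vector space, which makes the FFT applicable. The difficulty is that the group sizes must be exactly right. Degree two works because a fraction of about $1/q$ of the quadratic polynomials take every value equally often.

\begin{theorem}
\label{th:quadratic}
Fix $e\geq6$, $K$ and $c>0$. Let $T$ be as in Theorem \ref{th:groups}, and let $S$ satisfy Theorem \ref{th:size}(2). For $1\leq N_0\leq n^{2-10/e}$, a batch worth $N_0$ can be computed in time $\tilde O(n^{2/e}(n+s+N_0))$.
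\end{theorem}

There are $m=q^e$ free observations, of which $m_a\geq cm/2$ must receive the label $a$. In this section a \emph{valid} labelling is one with these counts. Identify the free observations with $\F_q^e$ by a uniform bijection $\beta$. Fix a map $\Lambda:\F_q\to\{1,\dots,K\}$ that takes the value $a$ exactly $m_a/q^{e-1}$ times.

Let $\mathcal Q$ be the space of polynomials $Q(y)=y^TGy+b\cdot y+b_0$ on $\F_q^e$, with $G$ symmetric. Define a distribution $\mathcal D$ on $\mathcal Q$ in two steps. Choose $v\neq0$ uniformly, and then choose $Q$ uniformly subject to $Q(y+v)=Q(y)+1$ for all $y$. Such a $Q$ takes every value once on each line parallel to $v$. Hence $\Lambda\circ Q\circ\beta$ is valid.

\begin{lemma}
\label{lem:code}
For every real function $f$ on valid labellings, $\mu(\beta)=\E_{Q\sim\mathcal D}f(\Lambda\circ Q\circ\beta)$ has mean $\E f$ and variance $O(q^{10}m^{-2}\Var f)$.
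\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:quadratic} from the lemma]
The condition on $Q$ says that $Gv=0$ and $b\cdot v=1$. For given $v$, a uniform element of $\mathcal Q$ satisfies it with probability $q^{-e-1}$. The density of $\mathcal D$ with respect to the uniform distribution is therefore
\[
W(Q)=\frac{q^{e+1}}{q^e-1}\,\#\{v:Gv=0,\ b\cdot v=1\},
\]
which Gaussian elimination computes in time $\tilde O(1)$. Two distinct solutions $v$ are linearly independent, and two given independent vectors are both solutions with probability $q^{-2e-1}$. The number of solutions thus has second moment at most $2/q$, and $\E W^2=O(q)$.

Choose $d$ with $qN_0\leq q^d<q^2N_0$, and independent uniform $Q_0,\dots,Q_d\in\mathcal Q$. The polynomials $Q^z=Q_0+z_1Q_1+\dots+z_dQ_d$, for $z\in\F_q^d$, are uniform and pairwise independent. Let $f$ be the indicator of $T\geq t$, with the labels on $\sigma(S)$ held fixed. We return
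\[
Y=q^{-d}\sum_{z:\,W(Q^z)>0}W(Q^z)\,f(\Lambda\circ Q^z\circ\beta).
\]
Then $\E(Y\mid\beta)=\mu(\beta)$. For each $Q$ with $W(Q)>0$, the mean of $f(\Lambda\circ Q\circ\beta)$ over $\beta$ is $p_S$. Hence $\E Y=p_S$ and
\[
\Var Y\leq\Var\mu+q^{-d}p_S\E W^2=O(p_S/N_0).
\]

The formula for $T$ makes sense for all labellings, valid or not. Each of its $s$ terms depends on at most two values of $Q^z$, and these values are affine functions of $z$. The term is therefore a combination of at most $q^2$ characters of $\F_q^d$. We add all their coefficients into one array and apply an FFT. This gives $T$ for all $z$ in time $\tilde O(n+q^2(s+1)+q^d)$. Evaluating pairwise independent samples by one transform is a device known from the Goldreich--Levin algorithm \cite{Levin}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:code}}

The mean is clear, so assume $\E f=0$. The \emph{table} of two labellings $x,x'$ is the matrix $\tau_{ab}=\#\{y:x_y=a,\ x'_y=b\}$. The pairs with a given table form one orbit of $\Sym_m$. For a function $g$, let $\phi_g(\tau)$ be the mean of $g(x)g(x')$ over this orbit.

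Write $\E_{\mathcal D}$ for the expectation when $x,x'$ come from two independent polynomials with law $\mathcal D$ and the same $\beta$. Write $\E_{\mathcal U}$ when they are independent uniform valid labellings. Since $\beta$ is uniform,
\[
\Var\mu=\E_{\mathcal D}\phi_f(\tau)=\sum_\lambda\E_{\mathcal D}\phi_{f_\lambda}(\tau).
\]
The cross terms vanish by Schur's lemma. By Young's rule, only partitions with at most $K$ rows occur. We must bound the contribution of each $f_\lambda$ by $O(q^{10}/m^2)\|f_\lambda\|^2$. Put $j_0=K^2+3$ and $k=e(j_0+2)$.

\medskip\noindent\emph{Step 1: moments of the table.} Let
\[
Z_{ab}=\frac{\tau_{ab}-m_am_b/m}{\sqrt m}=\frac1{\sqrt m}\sum_y\Big(1_{x_y=a}-\frac{m_a}m\Big)\Big(1_{x'_y=b}-\frac{m_b}m\Big).
\]
A joint moment of order $j$ of $Z$ is $m^{-j/2}$ times a sum over $j$-tuples of points. Each summand is a moment of centered indicators of $x$ multiplied by a similar moment of $x'$.

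The law $\mathcal D$ is invariant under the affine group, which is doubly transitive. So the labels of two distinct points have the same joint law as under $\mathcal U$. The moments of $Z$ of order at most two therefore agree under $\mathcal D$ and $\mathcal U$.

Consider a set of at most four points, other than four collinear points. For each of them there is a product of two affine functions that vanishes at the others but not at this one. A uniform polynomial of degree at most two thus takes independent uniform values on the set. Given $v$, a polynomial with law $\mathcal D$ is a fixed linear function plus a uniform polynomial of degree at most two on $\F_q^e/\langle v\rangle$. Its values on the set are again independent and uniform, unless $v$ is parallel to the affine span of the set. This exception has probability at most $q^3/m$.

For $j\leq4$, a summand is consequently $O(q^6/m^2)$ if some point occurs exactly once and the tuple does not consist of four distinct collinear points. There are $m$ other triples and $O(m^2q^2)$ other quadruples. It follows that
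\begin{equation}
\label{eq:moments}
\text{every third moment of $Z$ is }O(q^6m^{-1/2}),\qquad\E_{\mathcal D}|Z|^4=O(q^6).
\end{equation}
The bound on third moments also holds under $\mathcal U$, where the labels of three distinct points are within total variation distance $O(1/m)$ of being independent.

\medskip\noindent\emph{Step 2: levels at most $k$.} Let $g$ have norm $1$ and lie in a component $\lambda$ of level $j$, where $1\leq j\leq k$. As in Lemma \ref{lem:levels}(1), $g$ is a sum of functions of $j$ labels. Given $x$ and $\tau$, the probability that $x'$ has prescribed labels at $j$ given points is a polynomial of degree at most $j$ in $\tau$. So $\phi_g$ is a polynomial of degree at most $j$ in $Z$. Also, $\E_{\mathcal U}\phi_g=(\E g)^2=0$.

The function $(x,x')\mapsto\phi_g(\tau)$ is the kernel of the average of the projections onto the translates of $g$. This operator is positive semidefinite, has trace $1$ and commutes with $\Sym_m$. Its nonzero eigenvalues have multiplicity at least $d_\lambda$. Hence, by (F3),
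\[
\E_{\mathcal U}\phi_g^2\leq1/d_\lambda=O(m^{-j}).
\]
This use of multiplicities is in the style of \cite{SarnakXue}.

The matrix $Z$ lies in the space of matrices with zero row and column sums. Let $m\to\infty$ along any sequence on which the proportions $m_a/m$ converge. By the central limit theorem for contingency tables, the law of $Z$ under $\mathcal U$ tends to a nondegenerate Gaussian on that space. By compactness and Fatou's lemma, every polynomial $P$ of degree at most $k$ on the space then has coefficients $O((\E_{\mathcal U}P(Z)^2)^{1/2})$, in fixed coordinates and for large $m$. Thus $\phi_g$ has coefficients $O(m^{-j/2})$.

We now apply Step 1. For $j\leq2$, we get $\E_{\mathcal D}\phi_g=\E_{\mathcal U}\phi_g=0$. For $j=3$, only the cubic terms contribute to $\E_{\mathcal D}\phi_g-\E_{\mathcal U}\phi_g$, which is $O(q^6/m^2)$. For $j\geq4$, the bound $|Z|=O(\sqrt m)$ gives $|\phi_g|=O(m^{-2}(1+|Z|)^4)$, whose mean is $O(q^6/m^2)$.

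\medskip\noindent\emph{Step 3: levels above $k$.} Let $g=g_{>k}$ have norm $1$. We always have $|\phi_g|\leq1$. By (\ref{eq:moments}), except with probability $O(q^{10}/m^2)$, all entries of the table satisfy $|\tau_{ab}-m_am_b/m|\leq m/q$. It suffices to prove $\phi_g(\tau)=O(m^{-2})$ for such a table.

Let $\theta=8/(c^2q)$, $r_a=\lfloor\theta m_a\rfloor$ and $r=\sum r_a$. Consider two independent uniform labellings with counts $m_a-r_a$. By Chebyshev's inequality, with probability at least $1/2$ the entries of their table are $(1-\theta)m_am_b/m+O(\sqrt m)$. One table $\tau^0$ of this form therefore has probability $\pi_0=\Omega(m^{-K^2})$. Since $\theta m_am_b/m\geq2m/q$, the matrix $\tau-\tau^0$ is nonnegative. Its row and column sums are the $r_a$.

A uniform pair with table $\tau$ can be generated as follows. Choose a uniform set of $r$ observations. Draw a uniform pair $(u,u')$ with table $\tau-\tau^0$ on this set. Independently, draw a uniform pair $(z,z')$ with table $\tau^0$ on its complement. Let $g_u(z)=g(u,z)$, and split $g_u$ and $g_{u'}$ at level $j_0$ for the action of $\Sym_{m-r}$. In the mean of $g_u(z)g_{u'}(z')$ over $(z,z')$, the cross terms vanish.

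The operator of conditional expectation from $z'$ to $z$ commutes with $\Sym_{m-r}$ and has squared Hilbert--Schmidt norm $1/\pi_0$. By (F3), its singular values on the levels above $j_0$ have multiplicity $\Omega(m^{K^2+4})$, so they are $O(m^{-2})$. As $\E\|g_u\|^2=1$, the high parts contribute $O(m^{-2})$.

By the Cauchy--Schwarz inequality, the low parts contribute at most $\E\|(g_u)_{\leq j_0}\|^2$. View $g$ as a function of a permutation. Fixing $u$ amounts to fixing this permutation on a random set $R$ with $r_a$ positions in group $a$. Let $I$ be a uniform $j_0$-set outside $R$. The two parts of Lemma \ref{lem:levels} give
\[
\E\|(g_u)_{\leq j_0}\|^2\leq m^{j_0}\E\|E_{R\cup I}\,g\|^2=O(m^{j_0}q^{-k-1})=O(m^{-2}).
\]
This completes the proof. \qed

\section{Changing the sample size}
\label{s:size}

We now prove Theorem \ref{th:size}. Simply freezing $r$ points can add a variance of order $r/n$, which is far too much. We cancel this error by a form of Richardson extrapolation, from several frozen sets to the empty set. The sets will be unions of a few disjoint blocks, which we call \emph{atoms}. For $x\in\{0,1\}^J$, let $S(x)$ be the union of the atoms selected by $x$.

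\begin{lemma}
\label{lem:extra}
Suppose that the atoms cover at most $n-k$ positions. Let $\nu$ be a signed measure on $\{0,1\}^J$ with $\int P\,d\nu=P(0)$ for all polynomials $P$ of degree at most $2k$. Put $c_x=\nu(x)(n-|S(x)|)_k/(n)_k$. Then $\sum_xc_xE_{S(x)}f_{\leq k}(\sigma)=\E f$ for all $f$ and $\sigma$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:levels}(1), it suffices to treat the indicator $g$ that distinct positions $i_1,\dots,i_k$ receive distinct observations $j_1,\dots,j_k$. We have
\[
E_Sg(\sigma)=\sum_{I\subseteq\{1,\dots,k\}}\frac1{(n-|S|)_{k-|I|}}\prod_{a\in I}1_{i_a\in S}\,1_{\sigma(i_a)=j_a}\prod_{a\notin I}1_{i_a\notin S}\,1_{\sigma^{-1}(j_a)\notin S}.
\]
For $S=S(x)$, the size $|S|$ and the membership indicators are affine functions of $x$. After multiplication by $(n-|S|)_k$, the term $I$ is a polynomial of degree at most $|I|+|I|+2(k-|I|)=2k$. The sum of these polynomials takes the value $(n)_k\E g$ at $x=0$.
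\end{proof}

We need such a measure that is supported on few sets, all of prescribed sizes. The next lemma fixes the binary digits of the size one at a time, in a way that polynomials of low degree cannot detect. Write $x_I=\prod_{i\in I}x_i$.

\begin{lemma}
\label{lem:digits}
Fix positive integers $D,L$. For $h\geq1$, let $M=2Dh+1$ and $R=M2^h$. There are $J=O(h^2)$ atom sizes, of sum at most $(L+1)R$, and polynomials $\pi_I$ for $|I|\leq D$, with the following properties.
\begin{enumerate}
\item $\deg\pi_I\leq|I|$, $\pi_\emptyset=1$, and $\pi_I(0)=0$ for $I\neq\emptyset$.
\item For each integer $r\in[R,LR]$ there is a signed measure $\nu_r$, supported on $h^{O(1)}$ points $x$ with $|S(x)|=r$, such that $\|\nu_r\|_1=O(1)$ and $\int x_I\,d\nu_r=\pi_I(r)$ for $|I|\leq D$. It can be computed in time $h^{O(1)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $0\leq l<h$, pile $l$ consists of $M$ atoms of size $2^l$. The top pile consists of $LM$ atoms of size $2^h$.

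Let $a_u=1+2hu$ for $0\leq u\leq D$. Let $\ell_u=\prod_{v\neq u}a_v/(a_v-a_u)$ be the Lagrange weights for evaluating a polynomial at $0$ from these nodes. For $u\geq1$, the factor $v=0$ is $O(1/h)$ and the other factors are bounded. Since $\sum\ell_u=1$, we have $\sum|\ell_u|=1+O(1/h)$. Let $\nu_{\rm odd}$ be the combination, with weights $\ell_u$, of the uniform distributions on the $a_u$-subsets of a pile of $M$ atoms. It always selects an odd number of atoms. It integrates a product of $j$ distinct variables to $\sum_u\ell_u(a_u)_j/(M)_j$, which is $0$ for $1\leq j\leq D$. On polynomials of degree at most $D$, it thus acts as evaluation at $0$.

Go through the piles $l=0,\dots,h-1$. When we reach pile $l$, the size still missing from $r$ is a multiple of $2^l$. If it is an even multiple, select nothing. Otherwise select according to $\nu_{\rm odd}$. Let $w<R$ be the total size selected from these piles. Then $y=(r-w)/2^h$ is an integer in $[0,LM]$, and we finish with a uniform $y$-subset of the top pile. The resulting measure has norm at most $(1+O(1/h))^h=O(1)$.

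Let $I$ consist of a set $I'$ of lower atoms and $j$ top atoms. Integrating $x_I$ over the top pile gives $x_{I'}(y)_j/(LM)_j$. This is a polynomial of degree at most $D$ in the lower variables, because $y$ is affine in them. Integrating over the piles $h-1,\dots,0$, in this order, sets these variables to zero. The result is $\pi_I(r)=0$ if $I'\neq\emptyset$, and $\pi_I(r)=(r/2^h)_j/(LM)_j$ otherwise.

It remains to shrink the support, which we do by Carath\'eodory recombination as in \cite{LittererLyons}. Carry out the construction one atom at a time, keeping a weighted list of partial selections. The future of a selection depends only on its \emph{state}, which consists of the size still missing and the number of atoms still to be taken from the current pile. At each step there are $O(M^2)$ states. The final moments are determined by the moments of degree at most $D$ of the current list, taken separately in each state.

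If more than $(J+1)^D$ selections share a state, their vectors $(x_I)_{|I|\leq D}$ are linearly dependent. Adding a multiple of the dependence to their weights preserves the moments. The $\ell^1$ norm is a convex piecewise linear function of the multiple, so it has a minimum at which one of these weights vanishes. We can therefore delete a selection without increasing the norm. Doing so as often as possible after each step keeps the list, and the total work, within $h^{O(1)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:size}]
Put $k=9e$, $D=2k$ and $L=\lceil(2D+4)/c\rceil$. Choose $h$ so that $R=\Theta(n^{1-1/(3e)})$. Place one copy of the atoms of Lemma \ref{lem:digits} uniformly at random in each group. Let $P$ be a polynomial of degree at most $D$ in all the selection variables. By the lemma,
\[
\int P\,d(\nu_{r_1}\otimes\dots\otimes\nu_{r_K})=\Pi(r_1,\dots,r_K)
\]
for integers $r_a\in[R,LR]$, where $\Pi$ is a polynomial of degree at most $D$ with $\Pi(0)=P(0)$. We will express $\Pi(0)$ through values of $\Pi$ at vectors that satisfy property (2).

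For large $x$ there is a prime between $x$ and $x+x^{0.63}$ \cite{Ingham}. The gaps between $e$-th powers of primes near $n$ are therefore $o(R)$. For $0\leq v\leq D$, we can thus find by sieving a prime $q_v$ with
\[
t_v=n-q_v^e\in[(2v+2)R/c,\ (2v+3)R/c].
\]
Let $y^v$ be the vector with coordinates $y^v_a=t_vn_a/n$. These vectors lie on a line through the origin. Lagrange's formula on that line writes $\Pi(0)$ as a combination of the $\Pi(y^v)$ with bounded weights.

Now fix $v$. For each $a<K$, let $r_a$ range over the first $D+1$ integers above $y^v_a$ that are congruent to $n_a$ modulo $q_v^{e-1}$. Set $r_K=t_v-\sum_{a<K}r_a$. Lagrange's formula in each of the $K-1$ free variables writes $\Pi(y^v)$ as a combination of the values $\Pi(r_1,\dots,r_K)$, again with bounded weights. Every $r_a$ equals $y^v_a+o(R)$ and so lies in $[R,LR]$. The numbers $n_a-r_a$ have sum $q_v^e$, and all of them are multiples of $q_v^{e-1}$.

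The same combination of the product measures is a measure $\nu$ as in Lemma \ref{lem:extra}. It has bounded norm and $\tilde O(1)$ support points. We output the sets $S(x)$ with the weights $c_x$ of that lemma. Property (2) holds by construction. Property (1) follows from $|c_x|\leq|\nu(x)|$ and from Lemma \ref{lem:extra} applied to $f=1$.

By Lemma \ref{lem:extra}, the error in (3) is $\sum_xc_xE_{S(x)}f_{>k}(\sigma)$. The triangle inequality and Lemma \ref{lem:levels}(2) bound its mean square by $O((R/n)^{k+1})\|f_{>k}\|^2=O(n^{-3}\Var f)$.
\end{proof}

\section{Applications}
\label{s:app}

The times below do not include forming the distance matrices, kernel matrices or graphs, which any evaluation of the statistic in this form also needs.

\begin{enumerate}
\item The Mantel test \cite{Mantel}, distance correlation \cite{Szekely} and the Hilbert--Schmidt independence criterion \cite{HSIC} are equivalent to quadratic tests in which $A$ and $B$ are distance or kernel matrices, centered where appropriate. Moran's autocorrelation statistic is also quadratic. Theorem \ref{th:general} applies with no assumption on the data, their dimension or the kernel.
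\item The maximum mean discrepancy \cite{MMD} and the energy statistic are $2$-sample statistics. One-way analysis of variance on a distance matrix is equivalent to a $K$-sample test. For a fixed number of groups of comparable sizes, the time is $O(n^\eta(n^2+N))$.
\item Tests that count the edges between groups in a minimum spanning tree, a matching or a graph of a fixed number of nearest neighbours have $s=O(n)$. Under the same condition on the groups, the time is $O(n^\eta(n+N))$.
\item For a general linear statistic $\sum_iC_{i\sigma(i)}$, the time is $\tilde O(n^2+N)$.
\item The variance bounds never use the form of the event $T\geq t$. The two theorems therefore also hold for any event that can be decided in constant time from a fixed number of statistics of the relevant kind, with common groups in the case of Theorem \ref{th:groups}. Examples are two-sided tests, ratios of two statistics and maxima over a few kernels.
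\end{enumerate}

\section{Conservative p-values}
\label{s:cons}

Our estimates involve signed weights and are not themselves valid p-values. A correction in the manner of Berger and Boos \cite{BergerBoos} repairs this. Let $p$ be the exact permutation p-value and let $N\geq2$. Let $\hat p$ be the positive part of the median of $O(\log N)$ independent $N$-sample estimates. With enough of them, $|\hat p-p|\leq2\sqrt{p/N}$ holds with probability at least $1-1/N$. Define
\[
p^+=\big(\sqrt{\hat p}+2/\sqrt N\big)^2+1/N .
\]

\begin{theorem}
For all data, $p+1/N\leq p^+\leq(\sqrt p+4/\sqrt N)^2$ with probability at least $1-1/N$. Under any null hypothesis for which $p$ is a valid p-value, $\Prob(p^+\leq\alpha)\leq\alpha$ for all $\alpha\in[0,1]$.
\end{theorem}

\begin{proof}
The bound on $|\hat p-p|$ implies $\sqrt p-2/\sqrt N\leq\sqrt{\hat p}\leq\sqrt p+1/\sqrt N$, which gives the first claim. If $\alpha<1/N$, the event $p^+\leq\alpha$ is empty. Otherwise its probability is at most $\Prob(p\leq\alpha-1/N)+1/N\leq\alpha$.
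\end{proof}

\section{Conclusions}

Once enough permutations are requested, each one costs only $O(n^\eta)$ operations in any quadratic permutation test. For a fixed number of groups of comparable sizes, the initial cost is almost linear in the input. For general statistics it is about $n^{5/2}$, and we do not know whether $n^2$ is attainable. It would be if the exponent of matrix multiplication were $2$, by the proof of Theorem \ref{th:affine}(2).

The results are asymptotic and assume exact arithmetic. The constants and logarithmic factors of Sections \ref{s:groups} and \ref{s:size} are large, and we have not studied rounding errors. When $n$ is an odd prime, no extrapolation is needed: one $n\times n$ matrix product and $O(n)$ FFTs of length $n$ are worth $\Omega(n^2)$ independent permutations. This case is the natural one to implement first.

\end{document}
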